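# Dominantly Truthful Multi-task Peer Prediction with One Yes/No Question per Task

Claude

*Autonomous unpublished manuscript*

## Abstract

The DMI-Mechanism rewards honest answers to $C$-choice questions without verification, using $2C$ tasks and no knowledge of the prior. It asks each participant for her whole answer. Suppose instead that on each task she is asked one yes/no question about that answer (e.g. is your rating at least four stars?), taken from a fixed questionnaire. Which questionnaires can be elicited truthfully?

We answer this for i.i.d. tasks and consistent strategies, allowing participants to have no opinion on some tasks and to guess freely there. Call a questionnaire *maximal* if no volume-increasing linear map sends its questions to feasible answering rules. A mechanism in which truth-telling is dominant and strictly beats adding noise exists, possibly with infinitely many tasks, if and only if the questionnaire is maximal. A finite-task mechanism that also penalizes non-permutation lies at a linear rate exists if and only if the maximum is nondegenerate and unique up to relabeling. In that case $2C$ tasks suffice. Asking whether the answer lies in a random half of the choices works for every $C$, while threshold questions fail for every $C\ge4$.

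At least $C-1$ questions are needed. *A questionnaire with exactly $C-1$ questions works, in the first sense above, if and only if it solves Hadamard's maximal determinant problem of order $C$.* For finitely many tasks this holds even when participants always have an opinion. In that setting we also characterize the questionnaires that have a dominantly truthful $2C$-task mechanism.

## 1 Introduction

Requesters often collect a many-valued judgment one bit at a time. A labeling platform shows an image and asks "is this a cat?". A survey asks "would you give this restaurant at least three stars?". Different tasks get different questions, and the requester combines the answers. If the answers cannot be verified, she faces two questions:

- Mechanism design: given the questions, can payments make honest answers a dominant strategy?
- Questionnaire design: which questions should she ask, and how few are enough?

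When participants report their whole signal, Kong's DMI-Mechanism [10] settles the first question. Its expected payment is proportional to the squared determinant of the joint distribution of two participants' reports. A lie multiplies this distribution by a transition matrix, whose determinant is at most one in absolute value.

This argument breaks with yes/no questions, because a participant can lie differently on different questions. Take ratings from 1 to 4 and the questions "at least 2?", "at least 3?" and "at least 4?". A participant can secretly answer "even?", "at least 3?" and "2 or 3?" instead, which doubles the determinant. We will see that no other payment rule repairs this. If the requester asks the second list of questions, however, honesty is a best response.

**Main contribution.** We assume i.i.d. tasks and consistent strategies, as in [10]. We also let participants have *blank* tasks, on which they have no opinion and any guess counts as truthful. The results are as follows.

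- **A characterization** (Theorem 6.1). Each questionnaire $Q$ has a volume ratio $v(Q)\ge1$. If $v(Q)>1$, no mechanism is dominantly truthful, even in a weak sense and with infinitely many tasks. If $v(Q)=1$, a weakly dominantly truthful mechanism with infinitely many tasks exists. Finite-task dominant truthfulness with a linear margin is possible exactly when $Q$ is *rigid*, a strict form of $v(Q)=1$. Then $2C$ tasks suffice, which is optimal.
- **A simple mechanism** (Theorem 5.2). For every $C$, asking about a random half of the choices and paying a product of two determinants is dominantly truthful and informed-truthful with $2C$ tasks.
- **The shortest questionnaires** (Corollary 6.2). The shortest questionnaires with a weakly dominantly truthful mechanism have $C-1$ questions. They are exactly the $\pm1$ matrices of maximal determinant, with the all-ones column removed.
- **The setting without blank tasks** (Theorem 7.1). The previous statement still holds for finite-task mechanisms. A related determinant condition characterizes dominant truthfulness with $2C$ tasks.

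**Main technical contribution.** In [10] the determinant is one convenient choice of payment. Here it determines what every mechanism can do. A volume-increasing lie can be composed with other lies into a chain that doubles any sufficiently weak correlation (Lemma 6.3). Every payment rule that deters all these lies must therefore be indifferent to noise. In the other direction, linear programming duality turns rigidity into a payment built from two Gram determinants (Lemma 5.3). It polices answers across different questions at no cost in tasks.

### 1.1 Roadmap

Section 3 gives the setting and Section 4 introduces the volume ratio. Section 5 constructs the mechanisms. Section 6 proves the characterization, and Section 7 treats participants without blank tasks. Section 8 concludes.

## 2 Related work

**Multi-task peer prediction.** Peer prediction begins with Miller, Resnick and Zeckhauser [15]. Its multi-task form was developed in [4, 16, 14]. We take from Kong [10] the determinant payment, the division of the tasks into two parts, and the expansion that makes the estimator unbiased. Kong [12] builds further finite-task mechanisms from volumes.

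Aznag et al. [2] determine the mechanisms with few tasks for binary signals. Kong [13] proves that $2C$ tasks are necessary in general, a result we use in Section 7. Frongillo [6] studies DMI under deviations that depend on several tasks. In all of these works a participant reports her whole signal.

**More signals than reports.** The closest work is by Frongillo, Kash and Monroe [7]. They show that several known mechanisms, including DMI, leave the designer little control over how a rich signal is mapped to a binary report. They recover some control by requesting a larger report. We keep the report binary, vary the question, and consider all mechanisms.

Zheng, Yu and Chen [18] study when a fixed function of the signal can be elicited in strict equilibrium. Kong [11] maximizes a determinant over clusterings to aggregate answers. Chen et al. [3] score data sets with a Gram determinant.

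**Question design and geometry.** Coded binary questions are used in classification [5] and in crowdsourcing [17], and Hadamard codes are used in private estimation [1]. Those works concern statistical accuracy. Our condition $v(Q)=1$ is an instance of the *position of maximal volume* from convex geometry [8]. The bound for balanced questionnaires in Lemma 4.4 is the usual argument for John's position. The maximal determinant problem goes back to Hadamard [9].

## 3 Mechanism Design with Yes/No Questions

**Basic notations.** Let $C\ge2$, $[C]=\{1,\dots,C\}$ and $d=C-1$. We write $\mathbf 1$ for the all-ones vector, $J=\mathbf 1\mathbf 1^\top$, and $e_x$ for a standard basis vector. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $(N)_k=N(N-1)\cdots(N-k+1)$. The largest determinant of a $C\times C$ matrix with entries $\pm1$ is $\operatorname{maxdet}(C)$. The sum of the $k\times k$ principal minors of $A$ is $\sigma_k(A)$. It satisfies $\sigma_k(AB)=\sigma_k(BA)$.

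Fix a $C\times d$ matrix $E$ whose columns are an orthonormal basis of $\mathbf 1^\perp$. For a vector or matrix $S$ with $C$ rows, put $\bar S=E^\top S$. This discards the mean of each column. Let
$$\mathcal G=\{\pm E^\top PE: P\text{ a permutation matrix}\},$$
a finite group of orthogonal $d\times d$ matrices.

**Tasks and signals.** There are $n\ge2$ agents. On each task, agent $i$ has a signal $X_i\in[C]$.

**Assumption 3.1 (A priori similar tasks).** The signal profiles of different tasks are independent draws from one unknown prior on $[C]^n$.

Let $U_{ij}$ be the joint distribution matrix of $(X_i,X_j)$, and let $\mathrm{DMI}(X_i;X_j)=|\det U_{ij}|$. As in [10], agents $i$ and $j$ are *informative peers* if this number is positive.

Agent $i$ also has an unknown *blank rate* $\beta_i\in[0,1)$. Independently of everything else, each task is blank for her with probability $\beta_i$. She then does not see her signal, but must still answer. Put $\theta_i=1-\beta_i$.

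**Definition 3.2 (Questionnaire).** A questionnaire is a matrix $Q\in\{\pm1\}^{C\times m}$ with no constant column. Column $q_a$ is question $a$, and $Q(x,a)=1$ means that the honest answer for signal $x$ is yes.

**Definition 3.3 (Mechanism).** A *$T$-task mechanism* asks each agent at most one question on each of $T$ tasks, and makes bounded payments. It may be randomized and adaptive. An *idealized mechanism* models infinitely many tasks. It learns the exact joint distribution of the answers for every choice of one question per agent, and pays any function of these distributions. Neither kind knows the prior or the blank rates.

**Assumption 3.4 (Consistent strategy).** An agent draws her answers with independent private randomness. The distribution of an answer depends only on the question and on her signal for that task. On a blank task it depends only on the question.

A strategy is thus a pair $(S,g)\in[-1,1]^{C\times m}\times[-1,1]^m$. Here $S(x,a)$ is the expected answer to question $a$ on signal $x$, and $g(a)$ is the expected guess. We name four kinds of strategy.

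- A strategy is *truthful* if $S=Q$, whatever $g$ is.
- It is a *permutation strategy* if $S=\pm PQ$ for a permutation matrix $P$.
- It is *noisy* if $S=Q_\gamma:=(\gamma I+(1-\gamma)J/C)Q$ with $0\le\gamma<1$. The agent sometimes replaces her signal by a uniform one.
- The strategy $(0,0)$ is *coin flipping*.

The size of a lie is $\delta(S)=\min_{G\in\mathcal G}\|\bar S-G\bar Q\|$. It vanishes exactly on permutation strategies, because a nonconstant sign vector cannot be shifted along $\mathbf 1$ inside $[-1,1]^C$.

**Definition 3.5 (Dominant truthfulness).** Let $u(S,g)$ denote an agent's expected payment. A mechanism is *incentive compatible* if every truthful strategy maximizes $u$, for every agent, prior, blank rates and strategies of the others. Write $u(Q)$ for the maximum. Such a mechanism is

1. *weakly dominantly truthful* if every noisy strategy earns strictly less than $u(Q)$;
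2. *dominantly truthful* if every non-permutation strategy earns strictly less than $u(Q)$;
3. *dominantly truthful with a linear margin* if, in addition, there is a constant $c>0$, depending only on the mechanism, such that
$$u(Q)-u(S,g)\ge c\,\delta(S)\,\big(u(Q)-u(0,0)\big).$$

Conditions 1–3 are required whenever at least one of the agent's informative peers is truthful.

Condition 2 is the analogue of the definition in [10]. Condition 3 says that a lie forfeits a share of the surplus proportional to its size.

**Definition 3.6 (Informed truthfulness).** A mechanism is informed-truthful if every truthful profile pays each agent at least as much as any other profile. For an agent with an informative peer, it must also pay strictly more than any profile in which everyone ignores her signal.

## 4 The Volume Ratio of a Questionnaire

Let $Z=\{\bar s:s\in[-1,1]^C\}\subset\mathbb R^d$. This polytope is the set of ways to answer one question, up to a constant bias. Suppose an agent plays $S$ with $\bar S=B\bar Q$. Her answers then covary with the others' answers as if she were honest and the covariances of her signal had been multiplied by $B^\top$. These are the lies that matter.

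**Definition 4.1 (Volume ratio).** Put
$$\mathcal B(Q)=\{B\in\mathbb R^{d\times d}:B\bar q_a\in Z\text{ for all }a\},\qquad v(Q)=\sup_{B\in\mathcal B(Q)}|\det B|.$$
The questionnaire $Q$ is *maximal* if $v(Q)=1$. It is *rigid* if every $B\in\mathcal B(Q)$ satisfies

- **(R1)** $|\det B|<1$ unless $B\in\mathcal G$;
- **(R2)** $\operatorname{tr}B<d$ unless $B=I$.

The trace is the derivative of the determinant at $I$. So (R1) says that the maximum is unique up to relabeling, and (R2) says that it is strict to first order.

**Lemma 4.2.**

1. $\mathcal B(Q)$ is convex. It contains $\mathcal G$ and every matrix of operator norm at most $C^{-1/2}$.
2. If $\operatorname{rank}\bar Q<d$, and in particular if $m<d$, then $v(Q)=\infty$.
3. If $m=d$ and $\bar Q$ is invertible, then $v(Q)=\operatorname{maxdet}(C)/|\det[\mathbf 1,Q]|$.

*Proof.* The set $Z$ is convex and $\mathcal G$-invariant. It contains the unit ball, since $Ew\in[-1,1]^C$ when $\|w\|\le1$. Together with $\|\bar q_a\|\le\sqrt C$, this gives part 1.

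For part 2, take $w\ne0$ with $w^\top\bar Q=0$. Then $I+tww^\top\in\mathcal B(Q)$ for every $t$.

For part 3, $B\bar Q$ ranges over all matrices $\bar S$ with $S\in[-1,1]^{C\times d}$, and $|\det[\mathbf 1,S]|=\sqrt C\,|\det\bar S|$. By multilinearity the maximum is attained at a sign matrix. The first column of any sign matrix can be made $\mathbf 1$ by negating rows. ∎

A *half question* is a sign vector with $\lfloor C/2\rfloor$ or $\lceil C/2\rceil$ entries equal to $1$. Let $\rho$ be the largest norm of a point of $Z$. A point of largest norm is a vertex, so it is the image of a sign vector. Since $\|\bar s\|^2=\|s\|^2-(\mathbf 1^\top s)^2/C$, the points of norm $\rho$ are exactly the images of half questions.

**Definition 4.3.** $Q$ is *balanced* if all its questions are half questions and every two signals are separated by the same number of questions. Join signals $x,y$ by an edge if two half questions of $Q$ differ by $2(e_x-e_y)$. Then $Q$ is *linked* if this graph is connected.

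For a balanced $Q$, the matrix $QQ^\top$ is a combination of $I$ and $J$. Hence
$$\bar Q\bar Q^\top=\alpha I,\qquad \alpha=m\rho^2/d.\tag{1}$$

**Lemma 4.4.** If $Q$ contains a balanced questionnaire, then $Q$ is maximal. If $Q$ is also linked, then it is rigid.

*Proof.* Let $Q_0$ be the balanced part, with $m_0$ questions and constant $\alpha$. For $B\in\mathcal B(Q)$,
$$\alpha\|B\|^2=\|B\bar Q_0\|^2\le m_0\rho^2=\alpha d.$$
By the AM–GM inequality for the squared singular values, $|\det B|\le1$, with equality only for orthogonal $B$. The Cauchy–Schwarz inequality gives (R2).

Now let $Q$ be linked and let $B\in\mathcal B(Q)$ be orthogonal. It sends each half question of $Q$ to a point of norm $\rho$, and hence to a half question. So for each edge $xy$ we have $B(\bar e_x-\bar e_y)=\bar w$, where $w$ is half the difference of two half questions. The vector $w$ is integral, with
$$\mathbf 1^\top w\in\{0,\pm1\},\qquad \|w\|^2-(\mathbf 1^\top w)^2/C=2.$$
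This forces $\mathbf 1^\top w=0$.

Since the graph is connected, its edges generate the lattice of zero-sum integer vectors. So $B$ maps this lattice into itself and permutes its shortest vectors, the differences $e_x-e_y$. The images of $e_1-e_C,\dots,e_d-e_C$ have pairwise inner products $1$. They therefore all share their positive coordinate or all share their negative coordinate. Hence $B\in\mathcal G$. ∎

Table 1 lists examples, which are checked in Appendix A.

| Questionnaire | Number of questions | Status |
|---|---|---|
| All half questions | exponential in $C$ | balanced and rigid for all $C$ |
| Hadamard matrix without its column $\mathbf 1$ | $C-1$ | balanced and maximal |
| The same, with $C-1$ swaps of one question added | at most $2C-2$ | rigid |
| Thresholds: "is it at least $x$?" | $C-1$ | $v\ge2$ for $C\ge4$ |
| One versus rest: "is it $x$?" | $C$ | $v\ge2$ for $C\ge6$ |

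*Table 1: Volume ratios of some questionnaires. Rows 2 and 3 require a Hadamard matrix of order $C$.*

## 5 Yes/No DMI-Mechanism

The mechanism uses $T\ge2C$ tasks, divided in advance into parts $T_1,T_2$ of size at least $C$.

**Report.** On task $t$, agent $i$ receives an independent uniform question $a_i^t\in[m]$ and answers $r_i^t\in\{\pm1\}$. Her answer vector is $\phi_i^t=m\,r_i^t\,e_{a_i^t}\in\mathbb R^m$.

**Payment.** Let $\mu_{i,\ell}$ be the average of $\phi_i^t$ over $T_\ell$. The *answer matrices* of agents $i\neq j$ are
$$M^{ij}_\ell=\sum_{t\in T_\ell}(\phi_i^t-\mu_{i,\ell})(\phi_j^t-\mu_{j,\ell})^\top,\qquad \ell=1,2.$$
For positive semidefinite $m\times m$ matrices $A,A'$, define
$$D^{ij}(A,A')=\frac{\sigma_d\big((M_1^{ij})^\top A\,M_2^{ij}A'\big)}{C^2\,(|T_1|-1)_d\,(|T_2|-1)_d}.$$
Each payment below is a linear combination of these terms.

**Claim 5.1.** With $w_{ij}=(\theta_i\theta_j)^{2d}\,\mathrm{DMI}(X_i;X_j)^2$,
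$$\mathbb E\,D^{ij}(A,A')=w_{ij}\,\det(\bar S_iA\bar S_i^\top)\,\det(\bar S_jA'\bar S_j^\top).$$

*Proof.* We first recall the expansion from [10]. For $N$ i.i.d. pairs $(\xi_t,\zeta_t)$ of vectors in $\mathbb R^k$,
$$\mathbb E\det\sum_t\xi_t\zeta_t^\top=(N)_k\det\mathbb E[\xi_1\zeta_1^\top].\tag{2}$$
To see this, expand the determinant by choosing one summand for each row. A choice that repeats some $t$ has two proportional rows and contributes zero. Each of the other $(N)_k$ choices has independent rows.

Apply (2) with $k=C$ to vectors consisting of a constant $1$ and $d$ coordinates of an answer vector. Take Schur complements of the top left entries on both sides. Each $d\times d$ minor of $M_\ell^{ij}$ then has expectation $(|T_\ell|-1)_d$ times the same minor of $\Gamma=\operatorname{Cov}(\phi_i,\phi_j)$.

By Cauchy–Binet, $D^{ij}$ is bilinear in the minors of $M_1^{ij}$ and $M_2^{ij}$. These two matrices are independent, so
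$$\mathbb E D^{ij}(A,A')=C^{-2}\sigma_d(\Gamma^\top A\Gamma A').$$

Given the signals, $\phi_i$ and $\phi_j$ are independent, and $\mathbb E[\phi_i\mid X_i=x]=\beta_ig_i+\theta_iS_i^\top e_x$. Let $\pi_i,\pi_j$ be the marginals of $U_{ij}$. The matrix $U_{ij}-\pi_i\pi_j^\top$ has zero row and column sums, so
$$\Gamma=\theta_i\theta_j\,\bar S_i^\top K\bar S_j,\qquad K=E^\top(U_{ij}-\pi_i\pi_j^\top)E.\tag{3}$$
Write $U_{ij}$ in the orthonormal basis $[\mathbf 1/\sqrt C,E]$. Its top left entry is $1/C$, with Schur complement $K$. Hence $\det K=C\det U_{ij}$. Moving $\bar S_j^\top$ to the end of the product inside $\sigma_d$ leaves the determinant of a product of $d\times d$ matrices, which gives the claim. ∎

### 5.1 A product of two determinants

Given an $m\times d$ matrix $R$ with $\bar QR=I$, the *plain mechanism* pays
$$p_i=\sum_{j\ne i}D^{ij}(RR^\top,RR^\top)\ \propto\ \sum_{j\ne i}\det(R^\top M_1^{ij}R)\,\det(R^\top M_2^{ij}R).$$

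**Theorem 5.2.** Let $n\ge2$ and $T\ge2C$. The plain mechanism is weakly dominantly truthful and informed-truthful in each of these cases:

1. $m=C-1$, $|\det[\mathbf 1,Q]|=\operatorname{maxdet}(C)$ and $R=\bar Q^{-1}$;
2. $Q$ is balanced and $R=\bar Q^\top/\alpha$.

In case 2 it is dominantly truthful if $Q$ is also linked.

*Proof.* By Claim 5.1,
$$\mathbb Ep_i=\det(\bar S_iR)^2\sum_{j\ne i}w_{ij}\det(\bar S_jR)^2.$$
The factor $\det(\bar SR)^2$ equals $1$ at $S=Q$ and $\gamma^{2d}$ at $S=Q_\gamma$. It equals $0$ when $S$ ignores the signal. For the first assertion it therefore suffices to show that this factor never exceeds $1$.

In case 1, this is Lemma 4.2(3). In case 2, $\bar Q^\top\bar Q/\alpha$ is an orthogonal projection by (1). So $B=\bar SR$ satisfies
$$\|B\|^2\le\|\bar S\|^2/\alpha\le d,$$
and $|\det B|\le1$. Equality forces the projection to fix the rows of $\bar S$, which means $\bar S=B\bar Q$. If $Q$ is linked, Lemma 4.4 then gives $B\in\mathcal G$. ∎

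For the questionnaire of all half questions, $R^\top\phi_i^t=(d/\rho^2)\,r_i^t\,\bar q_{a_i^t}$. The mechanism samples a half, multiplies its centered sign vector by the answer, and takes $d\times d$ determinants. It runs in time polynomial in $n$, $T$ and $C$.

### 5.2 Every rigid questionnaire

For a general rigid questionnaire, the plain mechanism might reward a strategy that is not of the form $\bar S=B\bar Q$. A second determinant removes this gain. We state the lemma abstractly because Section 7 uses it again.

**Lemma 5.3.** Let $\mathcal K\subset\mathbb R^{k\times N}$ be a polytope with a vertex $S_*$. Let $\mathcal H$ be a finite group of orthogonal $k\times k$ matrices that preserves $\mathcal K$ under left multiplication. Suppose every $B$ with $BS_*\in\mathcal K$ has $|\det B|<1$ unless $B\in\mathcal H$, and $\operatorname{tr}B<k$ unless $B=I$.

Then there are matrices $0\preceq A_0\preceq A_1$ and a constant $c>0$ with the following property. The functions $\Delta_0(S)=\det(SA_0S^\top)$ and $\Delta_1(S)=\det(SA_1S^\top)$ equal $1$ at $S_*$, and
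$$\Psi(S):=2\Delta_0(S)-\Delta_1(S)\le1-c\,\operatorname{dist}(S,\mathcal HS_*)\qquad\text{for all }S\in\mathcal K.$$

*Proof.* **Choosing $A_0$.** The matrix $S_*$ has rank $k$, since otherwise some $I+ww^\top$ violates the trace condition. So $\mathcal B=\{B:BS_*\in\mathcal K\}$ is a polytope, and $I$ is the only maximizer of the trace on it.

Choose $R'$ such that $S_*$ is the only maximizer of $\operatorname{tr}(SR')$ on $\mathcal K$. For small $\varepsilon>0$, the identity still maximizes
$$\operatorname{tr}B-\varepsilon\operatorname{tr}(BS_*R')$$
on $\mathcal B$. Regard this expression as a linear functional on the subspace $\{BS_*:B\in\mathbb R^{k\times k}\}$. By linear programming duality it extends to a functional $\operatorname{tr}(SR'')$ that $S_*$ maximizes on all of $\mathcal K$.

Put $R=R''+\varepsilon R'$. Then $\operatorname{tr}(BS_*R)=\operatorname{tr}B$ for all $B$, so $S_*R=I$. Moreover, $S_*$ is the only maximizer of $\operatorname{tr}(SR)$ on the polytope $\mathcal K$. Hence $k-\operatorname{tr}(SR)\ge c_1\|S-S_*\|$ on $\mathcal K$ for some $c_1>0$.

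Set $A_0=RR^\top$. Near $S_*$,
$$\Delta_0(S)=\det(SR)^2=1-2\big(k-\operatorname{tr}(SR)\big)+O(\|S-S_*\|^2).$$
Both $\Delta_0$ and $\mathcal K$ are $\mathcal H$-invariant. So there is $\eta>0$ such that, on $\mathcal K$,
$$\Delta_0(S)\le1-c_1\operatorname{dist}(S,\mathcal HS_*)\quad\text{whenever }\operatorname{dist}(S,\mathcal HS_*)<\eta.\tag{4}$$

**Choosing $A_1$.** Let $\mathcal K'$ be the compact set of points of $\mathcal K$ at distance at least $\eta$ from $\mathcal HS_*$. Let $\mathcal K''=\{S\in\mathcal K':\Delta_0(S)\ge1\}$ and $\Pi=I-RS_*$.

If $S\in\mathcal K'$ and $S\Pi=0$, then $S=BS_*$ with $B=SR\notin\mathcal H$, so $\Delta_0(S)<1$. Therefore $O_S=(SR)^{-1}S\Pi$ is nonzero on $\mathcal K''$. By compactness, $\|O_S\|^2\ge\kappa$ there for some $\kappa>0$.

Set $A_1=A_0+\kappa^{-1}\Pi\Pi^\top$. Since $S_*\Pi=0$, we have $\Delta_1(S_*)=1$. Also $\Delta_1\ge\Delta_0$, so $\Psi\le\Delta_0$ everywhere. On $\mathcal K''$,
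$$\Delta_1=\Delta_0\det(I+\kappa^{-1}O_SO_S^\top)\ge2\Delta_0,$$
so $\Psi\le0$ there. Thus $\Psi<1$ on all of the compact set $\mathcal K'$. Together with (4), this proves the lemma. ∎

Let $Q$ be rigid. Lemma 5.3 applies with $\mathcal K=Z^m$, $S_*=\bar Q$ and $\mathcal H=\mathcal G$. Indeed, each $\bar q_a$ is a vertex of $Z$, because
$$\langle\bar q_a,\bar s\rangle=\sum_x\big(q_a(x)-\mathbf 1^\top q_a/C\big)s(x)$$
is maximized over the cube only at $s=q_a$.

**Theorem 5.4.** Let $Q$ be rigid, $n\ge2$ and $T\ge2C$. The payment
$$p_i=\sum_{j\ne i}\big(2D^{ij}(A_0,A_0)-D^{ij}(A_1,A_0)\big)$$
is dominantly truthful with a linear margin. The variant with $D^{ij}(A_1,A_1)$ in place of $D^{ij}(A_1,A_0)$ is informed-truthful.

*Proof.* By Claim 5.1,
$$\mathbb Ep_i=\Psi(\bar S_i)\sum_{j\ne i}w_{ij}\Delta_0(\bar S_j).$$
The sum is nonnegative and does not depend on agent $i$'s strategy. It is positive when an informative peer is truthful. Since $\Psi(\bar Q)=1$, $\Psi(0)=0$ and $\Psi(\bar S)\le1-c\,\delta(S)$, the first assertion follows.

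In the variant, peer $j$ contributes $w_{ij}(2xy-x'y')$. Here $x,x'$ are the values of $\Delta_0,\Delta_1$ at $\bar S_i$, and $y,y'$ are their values at $\bar S_j$. We know that $x'\ge\max(x,2x-1)$ and $y'\ge\max(y,2y-1)$.

If $y\le1$, then $2xy-x'y'\le y(2x-x')\le1$. The case $x\le1$ is symmetric. If $x,y>1$, then $2xy-x'y'\le1-2(x-1)(y-1)$. So the contribution is at most $w_{ij}$. It equals $w_{ij}$ under truth-telling and $0$ when signals are ignored. ∎

## 6 Which Questionnaires Can Be Elicited

**Theorem 6.1 (Main Theorem).** Let $n\ge2$ and let $Q$ be a questionnaire. In the setting of Section 3:

1. A weakly dominantly truthful mechanism, finite-task or idealized, exists if and only if $Q$ is maximal.
2. If $Q$ is not maximal, every incentive compatible finite-task mechanism pays truth-telling exactly as much as coin flipping, in expectation, under every prior.
3. A finite-task mechanism that is dominantly truthful with a linear margin exists if and only if $Q$ is rigid. In that case $2C$ tasks suffice.

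Lemma 4.2 and Theorem 5.2 then determine the shortest questionnaires.

**Corollary 6.2.** A questionnaire with $m\le C-1$ has a weakly dominantly truthful mechanism if and only if $m=C-1$ and
$$|\det[\mathbf 1,Q]|=\operatorname{maxdet}(C).$$
In that case one such mechanism uses $2C$ tasks and is also informed-truthful.

Whenever a Hadamard matrix of order $C$ exists, these questionnaires are exactly the Hadamard matrices with their all-ones column removed. The strategies that tie with truth-telling in the mechanism of Theorem 5.2 are the other maximizers of the determinant, such as a reordering of the questions.

The proof uses two lemmas. The first shows that one volume-increasing map is enough to expand in every direction.

**Lemma 6.3.** Let $\Sigma$ be a set of $d\times d$ matrices that is closed under products. Suppose it contains every matrix of operator norm at most $\varepsilon>0$, and a matrix $B$ with $|\det B|>1$. Then $2I\in\Sigma$.

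*Proof.* Take a singular value decomposition $B^k=O_1\Lambda O_2$, and let $P$ be the cyclic shift of the coordinates. For every $j$,
$$\varepsilon^2P^j\Lambda P^{-j}=(\varepsilon P^jO_1^\top)\,B^k\,(\varepsilon O_2^\top P^{-j})\in\Sigma.$$
The product of these diagonal matrices over $j=0,\dots,d-1$ is $\lambda I$, where $\lambda=\varepsilon^{2d}|\det B|^k$. Choose $k$ so that $2/\lambda\le\varepsilon$, and multiply by $(2/\lambda)I$. ∎

The second lemma bounds how much a polynomial payment can penalize a lie. Let $\mathcal W$ be a linear space of matrices with $d$ rows that is closed under left multiplication.

**Lemma 6.4.** Let $H\not\equiv0$ be a nonnegative homogeneous polynomial of degree $k\ge1$ on $\mathcal W$. Suppose that $H(A^\top W)\le H(W)$ for all $W$, whenever $A$ lies in some nonempty open set. If $H(B^\top W)\le\lambda H(W)$ for all $W$, then $|\det B|^{k/d}\le\lambda$.

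*Proof.* Let $\mathcal V$ be the space of homogeneous polynomials $h$ of degree $k$ such that $|h|\le\kappa H$ for some $\kappa$. Norm it by the least such $\kappa$. It is finite-dimensional and contains $H$.

Define $(\tau(A)h)(W)=h(A^\top W)$. The map $A\mapsto\tau(A)H$ is polynomial and takes values in $\mathcal V$ on an open set. It therefore does so for every $A$. Since $|\tau(A)h|\le\|h\|\,\tau(A)H$, every $\tau(A)$ maps $\mathcal V$ into itself. The same inequality shows that $\tau(B)$ has operator norm at most $\lambda$.

The function $\chi(A)=|\det(\tau(A)|_{\mathcal V})|$ is multiplicative. It equals $1$ on $SL_d(\mathbb R)$, which is generated by commutators. It also satisfies $\chi(tI)=|t|^{k\dim\mathcal V}$. We may assume that $B$ is invertible, and then $B^2$ is a positive multiple of a matrix in $SL_d(\mathbb R)$. Hence
$$|\det B|^{k\dim\mathcal V/d}=\chi(B)\le\lambda^{\dim\mathcal V}.\qquad∎$$

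**What a mechanism can see.** Consider agent 1, and fix the blank rates and strategies of the others. Let $Y=(X_2,\dots,X_n)$ have law $\nu$. Write the prior as a matrix $U$ with rows indexed by $X_1$ and columns by $Y$. Then
$$U=\pi\nu^\top+EW,$$
where $\pi$ is the law of $X_1$. The matrix $W$ lies in the space $\mathcal W$ of matrices with $d$ rows and zero row sums.

Let $V(a,y)$ be the expectation of agent 1's answer to question $a$ times the indicator of $Y=y$. Then
$$V=z\nu^\top+\theta_1\bar S^\top W,\qquad z=\beta_1g+\theta_1S^\top\pi.\tag{5}$$
The probability that she answers $r$ and that $Y=y$ is $(\nu(y)+rV(a,y))/2$. So the probability of any answers to any questions on one task is linear in $(\nu,V)$.

Her expected payment is therefore a function of $(\nu,V)$ alone. For a $T$-task mechanism it is a polynomial of degree at most $T$. Indeed, once the mechanism's randomness is fixed, the probability of a complete transcript is a product of at most $T$ such linear terms. With $\nu$ fixed, we write the expected payment as $f(V)$.

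*Proof of Theorem 6.1.* **Sufficiency.** Part 3 is Theorem 5.4. For part 1, let $Q$ be maximal, so that $\bar Q$ has rank $d$. An idealized mechanism knows the covariance $\Gamma$ in (3). If $\Gamma=\bar Q^\top N$ for some $N$, which is then unique, let peer $j$ contribute $\det(NN^\top)$ to agent $i$'s payment. Otherwise let the contribution be $0$.

Write $\Gamma=\bar S_i^\top N_0$, where $N_0=\theta_i\theta_jK\bar S_j$. If $N_0$ has rank less than $d$, every strategy of agent $i$ receives $0$. Otherwise a nonzero contribution requires $\bar S_i=B\bar Q$, and it then equals $(\det B)^2\det(N_0N_0^\top)$. Truth-telling maximizes this. The noisy strategy $Q_\gamma$ multiplies it by $\gamma^{2d}$.

**Reduction to one function.** Fix an incentive compatible mechanism. Take $\nu$ with full support, $\pi$ uniform and $\beta_1=1/2$. Every sufficiently small $W\in\mathcal W$ then gives a prior. For any $S$, the guess $g=-S^\top\pi$ makes $z=0$ in (5). Define
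$$F(W)=f(\bar Q^\top W/2)-f(0).$$
This is the surplus of truth-telling over coin flipping.

For $B\in\mathcal B(Q)$, a strategy with $\bar S=B\bar Q$ and this guess has surplus $F(B^\top W)$. Hence, for small $W$,
$$F(B^\top W)\le F(W)\qquad\text{for all }B\in\mathcal B(Q).\tag{6}$$
Also, $\det U_{12}$ is a nonzero polynomial in $W$, since $U_{12}$ can be a product distribution plus a small multiple of $EE^\top$. So agent 2 is an informative peer for a dense set of small $W$.

**Necessity in part 1.** Suppose $v(Q)>1$. Let $\Sigma$ be the set of matrices $A$ such that $F(A^\top W)\le F(W)$ on some neighborhood of $0$, which may depend on $A$. This set is closed under products and contains $\mathcal B(Q)$.

By Lemmas 4.2 and 6.3, $2I\in\Sigma$. Combining this with (6) for $B=I/2$ gives
$$F(W/2)=F(W)\qquad\text{for all small }W.\tag{7}$$
Let the other agents be truthful, and choose a small $W$ that makes agent 2 an informative peer. By (7), the noisy strategy $Q_{1/2}$ earns as much as truth-telling. So the mechanism is not weakly dominantly truthful.

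**Part 2.** Now $F$ is a polynomial, so (7) gives $F\equiv0$. All truthful strategies earn the same amount, whatever the guess. Thus the polynomial $f(z\nu^\top+\bar Q^\top W)$ is independent of $z$ on an open set of pairs $(z,W)$, and hence everywhere. It therefore equals $f(0)$ identically.

By (5), $u(Q)=u(0,0)$ for every blank rate and every prior with marginal $\nu$. Marginals without full support follow by continuity.

**Necessity in part 3.** Let the others be truthful, and suppose the mechanism has finitely many tasks and a linear margin. The polynomial $F$ vanishes at $0$. It is nonnegative near $0$ by (6), and it is not identically zero by strictness. Let $H$ be its nonzero homogeneous part of lowest degree $k\ge1$.

Put $\delta_B=\min_{G\in\mathcal G}\|(B-G)\bar Q\|$. For $B\in\mathcal B(Q)$, the margin gives
$$F(B^\top W)\le(1-c\delta_B)F(W).$$
This holds on a dense set of small $W$, and so for all small $W$. Replace $W$ by $tW$, divide by $t^k$, and let $t\downarrow0$. We obtain $H\ge0$ and the same inequality for $H$ on all of $\mathcal W$. Since $\mathcal B(Q)$ has nonempty interior, Lemma 6.4 yields
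$$|\det B|^{k/d}\le1-c\,\delta_B\qquad\text{for all }B\in\mathcal B(Q).\tag{8}$$

In particular $v(Q)=1$, so $\bar Q$ has rank $d$. Thus $\delta_B\ge c'\operatorname{dist}(B,\mathcal G)$ for some $c'>0$, and (R1) follows. For (R2), apply (8) to $I+t(B-I)$ and let $t\downarrow0$. This gives
$$\tfrac kd\operatorname{tr}(B-I)\le-cc'\|B-I\|.\qquad∎$$

## 7 Agents without Blank Tasks

Now suppose all blank rates are known to be zero, as in [10]. A strategy is just a matrix $S$. The designer has more power here, because she can also check that the frequencies of yes answers are mutually consistent. The relevant lies are the strategies $LQ$ with $L$ in
$$\mathcal L(Q)=\{L\in\mathbb R^{C\times C}:L\mathbf 1=\mathbf 1,\ LQ\in[-1,1]^{C\times m}\}.$$
This set contains every transition matrix. In this section only the strategies $PQ$ count as permutation strategies.

**Theorem 7.1.** Let $n\ge2$, and suppose there are no blank tasks.

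1. A dominantly truthful $2C$-task mechanism exists if and only if the only matrices $L\in\mathcal L(Q)$ with $|\det L|\ge1$ are the permutation matrices.
2. For $m\le C-1$, a weakly dominantly truthful finite-task mechanism exists if and only if $m=C-1$ and $|\det[\mathbf 1,Q]|=\operatorname{maxdet}(C)$.

For one-versus-rest questions, $\mathcal L(Q)$ is exactly the set of transition matrices. It satisfies the condition in part 1 by [10, Fact A.1]. So this questionnaire can be elicited without blank tasks, although for $C\ge6$ it cannot be elicited with them.

We use the following theorem of Kong [13, Theorem B]. Let $\Phi$ be a polynomial on the $C\times C$ joint distributions. Suppose it vanishes on independent distributions and satisfies $\Phi(L^\top U)\le\Phi(U)$ for every transition matrix $L$. Then, on these distributions, $\Phi$ equals $(\det U)^2$ times a polynomial. If $\Phi$ is not identically zero, its degree is at least $2C$.

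*Proof of part 1.* **Sufficiency.** Apply Lemma 5.3 with $k=C$, $\mathcal K=\{[\mathbf 1,S]:S\in[-1,1]^{C\times m}\}$, $S_*=[\mathbf 1,Q]$, and the group of permutation matrices. We must check the trace condition.

Take $L\in\mathcal L(Q)$ and replace row $x$ of the identity by row $x$ of $L$. The result lies in $\mathcal L(Q)$ and has determinant $L(x,x)$. So $L(x,x)<1$ unless that row is $e_x^\top$, which gives the trace condition.

Use the payment of Theorem 5.4, with $\sigma_C$ in place of $\sigma_d$ and with the uncentered answer matrices
$$\sum_{t\in T_\ell}\binom1{\phi_i^t}\binom1{\phi_j^t}^{\!\top}.$$
Each summand has mean $[\mathbf 1,S_i]^\top U_{ij}[\mathbf 1,S_j]$. By (2) and Cauchy–Binet, the expected payment is a positive constant times
$$\Psi([\mathbf 1,S_i])\sum_{j\ne i}\mathrm{DMI}(X_i;X_j)^2\,\Delta_0([\mathbf 1,S_j]).$$
Lemma 5.3 now gives dominant truthfulness.

**Necessity.** Let the other agents be truthful and share one signal. The prior is then a $C\times C$ matrix $U$. By Section 6, agent 1's expected payment is a polynomial of degree at most $T$ in $[\mathbf 1,S]^\top U$.

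Let $\Phi(U)$ be her truthful payment minus her payment for always answering as if her signal were 1. With the same amount subtracted, the strategy $LQ$ earns $\Phi(L^\top U)$. Thus $\Phi$ satisfies the inequality in Kong's theorem. It vanishes on independent distributions, because any two of these with the same column marginal are garblings of each other. It is nonzero by strictness.

On the hyperplane of matrices with total mass one, $(\det U)^2$ has degree $2C$. So for $T=2C$ we get $\Phi(U)=c(\det U)^2$ on that hyperplane, with $c>0$. The strategy $LQ$ therefore earns $(\det L)^2\Phi(U)$, and $|\det L|\le1$ on $\mathcal L(Q)$.

This forces $[\mathbf 1,Q]$ to have rank $C$. Otherwise $I+tww^\top\in\mathcal L(Q)$ for some $w\neq0$ and all $t$. If $|\det L|=1$, strictness gives $LQ=PQ$ for a permutation matrix $P$, and full rank gives $L=P$. ∎

The same polynomial $\Phi$ is nonzero for every weakly dominantly truthful finite-task mechanism. Kong's theorem therefore shows that $2C$ tasks are necessary, with or without blank tasks.

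*Proof of part 2.* Sufficiency is Theorem 5.2. For necessity, let the others be truthful and fix $\nu$ with full support. Agent 1's truthful payment is a polynomial
$$F(\pi,W)=f\big(Q^\top(\pi\nu^\top+EW)\big)$$
on $\{\pi:\mathbf 1^\top\pi=1\}\times\mathcal W$. The strategy $LQ$ earns $F(L^\top\pi,\hat L^\top W)$, where $\hat L=E^\top LE$. Note that $\det\hat L=\det L$.

Transition matrices with equal rows show that $F(\pi,0)$ is a constant. Subtract this constant. The same matrices show that $F\ge0$ on priors, and strictness shows that $F\not\equiv0$.

Let $H(\pi,W)$ be the nonzero part of $F$ of lowest degree in $W$. For $\pi$ in the interior of the simplex, scaling $W$ toward zero gives
$$H(\pi,W)\ge0,\qquad H(L^\top\pi,\hat L^\top W)\le H(\pi,W)\tag{9}$$
for all $W\in\mathcal W$ and $L\in\mathcal L(Q)$. By continuity, (9) also holds at $\pi=e_1$.

The polynomial $H_1=H(e_1,\cdot)$ is not identically zero. To see this, take an interior $\pi$ and replace the first row of the identity by $\pi^\top$. The resulting transition matrix $L$ is invertible, and (9) gives
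$$0\le H(\pi,\hat L^\top W)\le H_1(W).$$
So $H_1\equiv0$ would imply $H\equiv0$.

Call $L\in\mathcal L(Q)$ *anchored* if its first row is $e_1^\top$. By (9), anchored matrices satisfy $H_1(\hat L^\top W)\le H_1(W)$. The map $L\mapsto\hat L$ is an affine bijection from
$$\{L:L\mathbf 1=\mathbf 1,\ L^\top e_1=e_1\}$$
onto $\mathbb R^{d\times d}$. The anchored transition matrices have nonempty interior in this affine space. Lemma 6.4 therefore gives $|\det L|\le1$ for every anchored $L$.

Suppose $w^\top[\mathbf 1,Q]=0$ for some $w\ne0$. Then $w(x)\ne0$ for some $x\ne1$, and the anchored matrices $I+te_xw^\top$ have unbounded determinant. This is impossible, so $m=C-1$ and $[\mathbf 1,Q]$ is invertible.

Finally, choose a sign matrix $S$ with $|\det[\mathbf 1,S]|=\operatorname{maxdet}(C)$. Negate columns of $S$ until its first row agrees with that of $Q$. Then $L=[\mathbf 1,S][\mathbf 1,Q]^{-1}$ is anchored. Hence $|\det[\mathbf 1,Q]|\ge\operatorname{maxdet}(C)$. ∎

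## 8 Conclusion and Discussion

One bit per task is enough for dominantly truthful, detail-free peer prediction, with the same $2C$ tasks that full reports require. The restriction falls on the questions. They must be in a position of maximal volume, and the shortest such lists are the solutions of Hadamard's maximal determinant problem.

Our guarantees concern expected payments under consistent strategies. As in the DMI-Mechanism, realized payments can be negative, and with only $2C$ tasks they are very noisy.

Three questions remain open:

- For a questionnaire that is maximal but not rigid, when does a finite-task mechanism exist if no linear margin is required? Theorem 5.2 covers the shortest and the balanced questionnaires.
- Theorem 5.4 obtains dominant truthfulness and informed truthfulness from different payments. Does every rigid questionnaire admit one payment with both properties?
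- Without blank tasks, can more than $2C$ tasks make a longer questionnaire dominantly truthful when it fails the condition of Theorem 7.1(1)?

## A Additional proofs

We verify the entries of Table 1.

**All half questions.** This questionnaire is balanced by symmetry, and its graph is complete. It is rigid by Lemma 4.4.

**Hadamard questions.** If $[\mathbf 1,Q]$ is a Hadamard matrix, its columns other than $\mathbf 1$ are half questions, and $QQ^\top=CI-J$. So $Q$ is balanced.

Fix one question $q$ and a spanning tree of the complete bipartite graph between its yes signals and its no signals. For each edge $xy$ of the tree, add the question obtained from $q$ by exchanging coordinates $x$ and $y$. The result is linked, and hence rigid.

**Thresholds.** Subtracting consecutive rows gives $|\det[\mathbf 1,Q]|=2^{C-1}$. We have $\operatorname{maxdet}(4)=16$. Also $\operatorname{maxdet}(C+1)\ge2\operatorname{maxdet}(C)$, by bordering a matrix with a copy of one row and a new column that has opposite signs in the two copies. So $\operatorname{maxdet}(C)\ge2^C$ for $C\ge4$, and Lemma 4.2(3) gives $v(Q)\ge2$.

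**One versus rest.** Here $Q=2I-J$, so $\bar Q=2E^\top$. For $C\ge6$, take two disjoint triangles and attach each remaining vertex to a triangle by one edge. Let $N$ be the $C\times C$ edge–vertex incidence matrix of this graph. Then $N\mathbf 1=2\cdot\mathbf 1$ and $|\det N|=4$.

The strategy $S=2N-J$ satisfies $\bar S=B\bar Q$ with $B=E^\top NE$. Since $\det N=2\det B$, we get $v(Q)\ge2$. ∎
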